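# A Sharp Threshold For Validation Set Memorization By Way Of Per-Parameter Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based methods make it possible to give every parameter of a model its own weight decay and to tune all of these on a validation set. The tuned model can memorize that set, and existing oracle inequalities exclude this only when validation points outnumber hyperparameters. Here we determine how large a validation set weight decays can memorize in linear regression. For Gaussian features, pure-noise labels, $n$ training points and $d\gg n\gg1$ parameters, the threshold is $(3nd^2/\pi^2)^{1/3}$ validation points. If parameters share their decays in pairs, it falls to $\frac12\sqrt{nd}$. We compute the limiting validation and test errors above the threshold, and we find the order of the spurious fit for all sample sizes and dimensions. For a broad class of distributions with real signal, the same sublinear order of validation points suffices to compete with the best decays. Last, we show that near the threshold a single quadratic program solves the nonconvex tuning problem asymptotically.

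## 1 Introduction

A weight decay is a penalty on the size of a parameter, fixed before training and usually chosen on held-out data. For linear regression with training set $(X,y)$, validation set $(Z,v)$, and one decay for each block $\theta_j$ of parameters, this choice is the bilevel problem

$$
\inf_\lambda\ \|v-Z\theta(\lambda)\|^2\quad\text{s.t.}\quad \theta(\lambda)=\arg\min_\theta\ \|y-X\theta\|^2+\sum_j\lambda_j\|\theta_j\|^2. \tag{1}
$$

Cherian et al. (2020) exhibit validation overfitting in two experiments. In the first, a version of the paradox of Freedman (1983), features are selected to predict labels that are pure noise. In the second, which follows Lorraine et al. (2020), one decay per parameter is tuned until a classifier fits 50 validation images. Putting the hyperparameters of the second experiment into the data model of the first raises a question that appears not to have been studied: *how many noise labels can weight decays fit?*

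Counting degrees of freedom suggests a number proportional to the number of decays. Here we show that the answer is a smaller power of that number, and that it initially grows with the size of the *training* set. Section 2 explains the mechanism and states the main results. Section 3 gives a convex algorithm for Eq. 1. Section 4 returns to the two experiments and to the regularizer of Cherian et al.

## 2 Objective

### 2.1 Preliminaries

The rows of $(X,y)\in\mathbb R^{n\times(d+1)}$ and $(Z,v)\in\mathbb R^{m\times(d+1)}$ are independent samples from one distribution. The $d=gh$ parameters form $h$ blocks of size $g$, and $X_j\in\mathbb R^{n\times g}$ holds the columns of block $j$. Per-parameter decay is the case $g=1$. We allow $\lambda\in(0,\infty]^h$, where $\lambda_j=\infty$ forces $\theta_j=0$. The reachable set, validation risk and test risk are

$$
\mathcal M=\{\theta(\lambda):\lambda\in(0,\infty]^h\},\qquad \hat R(\theta)=\tfrac1m\|v-Z\theta\|^2,\qquad R(\theta)=\mathbb E_{Z,v}\hat R(\theta).
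$$

In the *null model*, all entries of $X,y,Z,v$ are independent standard Gaussians, so $R(\theta)=1+\|\theta\|^2$. Norms are Euclidean or operator norms. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $g$. "With high probability" means with probability tending to one.

### 2.2 Motivation

Weight decays act on a model only through its training residual, and this restricts the models they can reach.

**Lemma 2.1.** *A vector $\theta$ lies in $\mathcal M$ if and only if each $\theta_j$ is a nonnegative multiple of $X_j^\top(y-X\theta)$. In that case $\|X\theta\|^2\le\langle y,X\theta\rangle$, and there is a unit vector $u$ such that each $\theta_j$ is a nonnegative multiple of $X_j^\top u$ and*

$$
\sum_j\|X_j^\top u\|\,\|\theta_j\|\le\|y\|. \tag{2}
$$

Eq. 2 is a budget constraint. Block $j$ has price $\|X_j^\top u\|$, and the budget is about $\sqrt n$.

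A heuristic calculation for $g=1$ now gives the exponents. Fitting $m$ noise labels takes about $m$ coordinates of size $m^{-1/2}$. The $m$ cheapest of $d$ coordinates have price about $m/d$. The total cost is $m^{3/2}/d$, which is affordable when $m\lesssim n^{1/3}d^{2/3}$. A proof must also account for the fact that $\lambda$ determines $u$, and hence the prices.

### 2.3 Related Work

Bengio (2000) asked how overfitting grows with the number of hyperparameters. The closest answer we know is that of Feng and Simon (2019). Their oracle inequality covers many smoothly parameterized estimators, including Eq. 1 with $\lambda$ in a polynomial range. Its remainder is at least of order $h/m$, so it requires $m\gg h$. The stability bounds of Bao et al. (2021) concern a limited number of hypergradient steps rather than the minimizer. For Eq. 1 under random design, we replace $h$ by a sublinear power of $h$, remove the restriction on $\lambda$, and prove matching lower bounds.

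Estimators with diagonal ridge penalties were studied by Leamer and Chamberlain (1976), who express them as averages of subset regressions. Lemma 2.1 is an elementary consequence of their normal equations. When $n=g=1$, memorization essentially asks whether a random point of a half-sphere lies in the cone generated by $d$ others. Such cones were studied by Bárány et al. (2017), and Kabluchko (2019) computed their expected angles exactly. For $n>1$ the set $\mathcal M$ is generally nonconvex, and those formulas do not apply.

We use the comparison theorem of Gordon (1988) and its convex converse, which Thrampoulidis et al. (2014) developed from ideas of Stojnic. Bounding a Gaussian width with a Lagrange multiplier is standard in compressed sensing (Chandrasekaran et al., 2012). The additional step here is to make that bound uniform over residual directions without losing its leading constant.

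### 2.4 Generalization Theory

Proofs for this section and the next are in Appendix A. Define

$$
p=\frac2{g+2},\qquad c_g=\frac{2\,\Gamma(\frac{g+1}2)}{\sqrt\pi\,g(g+2)\,\Gamma(\frac g2)},\qquad m_*=\Big(1+\frac2g\Big)\,n\Big(\frac{g\,c_g\,h}{2n}\Big)^{p}.
$$

Since $c_1=2/(3\pi)$ and $c_2=1/8$,

$$
m_*=\Big(\frac{3nd^2}{\pi^2}\Big)^{1/3}\quad(g=1),\qquad\qquad m_*=\tfrac12\sqrt{nd}\quad(g=2).
$$

**Definition 2.1.** The *critical regime* is the null model with $g$ fixed, $n\to\infty$, $h/n\to\infty$ and $m/m_*\to\kappa\in(0,\infty)$. In this regime $n=o(m)$, and we write

$$
\omega(r)=\sqrt{1+2/g}\,\big(gr^2/2\big)^{p/2},\qquad f(r)=\sqrt{1+r^2}-\omega(r)/\sqrt\kappa .
$$

Our first result describes the trade-off between validation risk and test risk over all of $\mathcal M$. Its lower bound therefore applies to every rule for selecting $\lambda$.

**Theorem 2.1.** *Fix $r,\varepsilon>0$. In the critical regime, the following hold with high probability.*

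*(i) Every $\theta\in\mathcal M$ satisfies $\sqrt{\hat R(\theta)}\ge f(\|\theta\|)-\varepsilon\sqrt{R(\theta)}$.*

*(ii) Some finite $\lambda$ satisfies $\|\theta(\lambda)\|\le r$ and $\sqrt{\hat R(\theta(\lambda))}\le f(r)_++\varepsilon$. If $f(r)<0$, it can be chosen so that $\hat R(\theta(\lambda))=0$.*

Minimizing $f$ identifies $m_*$ as the memorization threshold.

**Corollary 2.1.** *Consider the critical regime. If $\kappa<1$, then with high probability some $\lambda$ fits the validation set exactly. If $\kappa\ge1$, let $t\in(0,2/g]$ be the unique solution of*

$$
\kappa=\frac{1+t}{1+2/g}\Big(\frac2{gt}\Big)^{2-p}. \tag{3}
$$

*Then every $\hat\theta\in\mathcal M$ with $\hat R(\hat\theta)\le\inf_{\mathcal M}\hat R+o_P(1)$ satisfies, in probability,*

$$
\hat R(\hat\theta)\to\frac{(1-gt/2)^2}{1+t},\qquad R(\hat\theta)\to1+t .
$$

*In particular, for $\kappa>1$ an exact fit is impossible with high probability.*

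Next, we remove all assumptions on the relative sizes of $n$, $m$ and $h$. Let $\Delta=1-\mathbb E\inf_{\mathcal M}\hat R$ be the expected amount of label variance that tuning spuriously explains.

**Theorem 2.2.** *In the null model, for all $n,m,h\ge1$,*

$$
\Delta\asymp\min\Big\{1,\ \frac hm,\ \frac h{\sqrt{nm}},\ \Big(\frac{m_*}m\Big)^{\frac{g+2}{2g+2}}\Big\}.
$$

For $g=1$, the last term is of order $n^{1/4}d^{1/2}m^{-3/4}$. No logarithmic factors are hidden.

Last, we allow real signal. Eq. 2 involves the labels only through $\|y\|$, so no model for them is needed. Below, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Theorem 2.3.** *Let one example $(x,\mathsf y)$ have features $x=x^0+x^1$, where $x^1\sim\mathcal N(0,I_d)$ is independent of $x^0$. Let the label depend on these arbitrarily, subject to $\|\langle(x,\mathsf y),q\rangle\|_{\psi_2}\le L\|q\|$ for all $q\in\mathbb R^{d+1}$. If $n\le h$ and $m\ge m_*$, then*

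$$
\mathbb E\sup_{\theta\in\mathcal M}\frac{|\hat R(\theta)-R(\theta)|}{1+R(\theta)}\le C(g,L)\sqrt{\frac{m_*}m}.
$$

After rescaling, this covers every centered Gaussian design with bounded condition number. If the supremum equals $\varepsilon<1$, any minimizer $\hat\theta$ of $\hat R$ over the closure of $\mathcal M$ satisfies

$$
1+R(\hat\theta)\le\frac{1+\varepsilon}{1-\varepsilon}\Big(1+\inf_{\mathcal M}R\Big).
$$

Thus $m\gg m_*$ validation points suffice for vanishing excess risk over the best decays. Corollary 2.1 shows that no fixed multiple of $m_*$ does.

## 3 Algorithm

Eq. 1 is nonconvex, but it becomes convex once the direction of the training residual is fixed. We fix it to be $u=y/\|y\|$.

Let $w_j=\|X_j^\top u\|$. Let $Q\in\mathbb R^{d\times h}$ be block diagonal with unit columns $X_j^\top u/w_j$, and let the columns of $U$ be an orthonormal basis of $u^\perp$. Put $A=U^\top XQ$ and $B=ZQ$.

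**Lemma 3.1.** *If $s\ge0$, $As=0$ and $\langle w,s\rangle<\|y\|$, then $Qs=\theta(\lambda)$ for*

$$
\lambda_j=\big(\|y\|-\langle w,s\rangle\big)\,w_j/s_j . \tag{4}
$$

*In the null model, $y,w,A,B,v$ are independent, the $w_j$ are i.i.d. $\chi_g$ variables, and $A,B$ are standard Gaussian matrices.*

**Algorithm 3.1** (Optimization of Eq. 1).

1. Compute $w$, $A$ and $B$.
2. Minimize $\|Bs-v\|^2$ subject to $s\ge0$, $As=0$ and $\langle w,s\rangle\le(1-1/n)\|y\|$.
3. Output $\lambda$ from Eq. 4.

**Corollary 3.1.** *In the critical regime, the output satisfies $\hat R(\theta(\lambda))\le\inf_{\mathcal M}\hat R+o_P(1)$. If $\kappa<1$, it fits the validation set exactly with high probability.*

The threshold is therefore attained by a convex program, and searching over other residual directions gains nothing to first order.

## 4 Results and Discussion

Proofs for this section are in Appendix B. The numbers below are evaluations of the limiting formulas, not simulations.

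### 4.1 Feature Selection

Let $g=1$, and let $\theta^J$ be the minimum-norm least-squares fit to the training set on a subset $J$ of features. It is a limit of points of $\mathcal M$, so by Theorem 2.2 subset selection explains a vanishing share of the validation variance when $m\gg m_*$. This scale is also attained.

Let $\beta=B^\top v/\|v\|$. Its entries measure each feature's correlation with the validation labels, signed by its correlation with the training labels.

**Theorem 4.1.** *In the critical regime with $g=1$, fix $z>0$, let $\mu=z\,(d/(3\pi n))^{1/3}$, and select $J=\{j:\beta_j>\mu w_j\}$. Then, in probability,*

$$
\hat R(\theta^J)\to\Big(1-\frac z2\sqrt{3/\kappa}\Big)^2+\frac{z^3}2,\qquad R(\theta^J)\to1+\frac{z^3}2 .
$$

For every $\kappa$, the first limit is below $1$ when $z$ is small. The hold-out version of Freedman's paradox thus persists up to $m\asymp n^{1/3}d^{2/3}$ and no further. Since $\mu\to\infty$, this rule favors the features *least* correlated with the training labels, which is the reverse of Freedman's screening.

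### 4.2 Regularization Penalty

For per-parameter decay, Corollary 2.1 gives the following limits. The zero predictor has test risk $1$.

| $m/m_*$ | 1 | 1.68 | 6.67 | 29 |
|---|---|---|---|---|
| Validation risk | 0 | 0.125 | 0.61 | 0.86 |
| Test risk | 3 | 2 | 1.25 | 1.07 |

Two consequences are missed by counting hyperparameters. First, sharing decays changes the exponent, because a block is cheap in Eq. 2 only if all of its features are. With $n=100$ and $d=10^6$, pairing the parameters lowers $m_*$ from about $31{,}000$ to $5{,}000$.

Second, more training data can make validation overfitting worse, because it enlarges the budget. For $g=1$ and $n\le d^2$, Theorem 2.2 shows that the validation size at which $\Delta$ becomes small is of order $\min\{n^{1/3}d^{2/3},\,d^2/n\}$. This reaches order $d$ only when $n\asymp d$.

### 4.3 Related Observations

Cherian et al. (2020) add to the validation risk a penalty on the difference between training and validation gradients along the training path. Memorizing decays escape this penalty at the training optimum.

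**Observation 4.1.** *In the critical regime with $\kappa<1$, let $r_->0$ be the smallest zero of $f$. With high probability there is a finite $\lambda$ such that $\hat R$, $\nabla\hat R$ and the gradient of the penalized training objective all vanish at $\theta(\lambda)$, while $R(\theta(\lambda))\ge1+r_-^2-o_P(1)$.*

Noise-free gradient descent started at this point makes their regularized objective zero for every penalty weight. This does not contradict their bound, which assumes Langevin noise and an initialization independent of the validation set. It shows that the penalty gives no protection against these decays once both assumptions are dropped.

Our thresholds concern squared error. Accuracy ignores the scale of $\theta$, so the budget does not bind and the threshold is linear.

**Observation 4.2.** *In the null model, let $g=1$, $n=o(d)$ and $m/d\to\alpha$. The probability that some $\theta\in\mathcal M$ predicts the signs of all validation labels tends to $1$ if $\alpha<1$, and to $0$ if $\alpha>1$.*

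This is the capacity of a perceptron with sign-constrained weights (Amit et al., 1989).

## 5 Conclusion

In linear regression, the capacity of weight decays to overfit is governed by the budget in Eq. 2. That budget yields a sharp memorization threshold and an oracle inequality that needs far fewer validation points than hyperparameters. The sharp constant is proved for Gaussian null data with $1\ll n\ll h$. When $n\asymp h$ we obtain only orders of magnitude, and we make no claim for nonlinear networks.

## A Generalization Theory

We first restate the known results that we use. We then estimate the Gaussian width of $\mathcal M$ from both sides and deduce the theorems.

### A.1 Known Results

**Theorem A.1** (Gordon, 1988; Eqs. 16 and 21 of Thrampoulidis et al., 2014). *Let $S_1,S_2$ be nonempty compact sets and let $\chi$ be continuous on $S_1$. Let the matrix $G$ and the vectors $\gamma,b$ be independent and standard Gaussian. Define*

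$$
\Phi=\min_{x\in S_1}\max_{q\in S_2}\ \langle q,Gx\rangle+\chi(x),\qquad \phi=\min_{x\in S_1}\max_{q\in S_2}\ \|x\|\langle\gamma,q\rangle-\|q\|\langle b,x\rangle+\chi(x).
$$

*Then $P(\Phi<t)\le2P(\phi\le t)$ for all $t$. If $S_1,S_2$ are convex and $\chi=0$, then also $P(\Phi>t)\le2P(\phi\ge t)$.*

When the sets are random but independent of $G$, we apply this conditionally and average.

**Lemma A.1.** *Let $K$ be compact, convex and contained in the centered ball of radius $r$, and let $M$ be a standard Gaussian matrix with $N$ rows. The probability that $MK$ fails to contain the centered ball of radius $\rho$ is at most $2P(\max_{s\in K}\langle b,s\rangle-r\|\gamma\|\le\rho)$, where $b$ and $\gamma\in\mathbb R^N$ are independent standard Gaussian vectors.*

*Proof.* By convexity, containment is equivalent to $\min_{\|x\|=1}\max_{s\in K}\langle s,M^\top x\rangle\ge\rho$. Apply Theorem A.1 with $S_1$ the unit sphere and $S_2=K$, exchanging the names of the two Gaussian vectors. ∎

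**Theorem A.2** (Theorem 5.5 of Dirksen, 2015, combined with the majorizing measure theorem of Talagrand, 2014). *Let $\zeta_1,\dots,\zeta_m$ be i.i.d. vectors with $\|\langle\zeta_1,q\rangle\|_{\psi_2}\le L\|q\|$ for all $q$. Let $T$ be a set of unit vectors, and let $W=1+\mathbb E\sup_{q\in T}\langle b,q\rangle$ with $b$ standard Gaussian. Then, for an absolute constant $C$,*

$$
\mathbb E\sup_{q\in T}\Big|\frac1m\sum_i\langle\zeta_i,q\rangle^2-\mathbb E\langle\zeta_1,q\rangle^2\Big|\le CL^2\Big(\frac W{\sqrt m}+\frac{W^2}m\Big).
$$

### A.2 The Reachable Set

*Proof of Lemma 2.1.* Put $e=y-X\theta$. The inner problem is strictly convex, and its optimality conditions are $\theta_j=\lambda_j^{-1}X_j^\top e$. This proves the equivalence and shows that $\langle e,X\theta\rangle\ge0$, which is the first inequality. If $e=0$, then $\theta=0$ and any $u$ works. Otherwise take $u=e/\|e\|$. The left side of Eq. 2 is then $\langle u,X\theta\rangle=\langle u,y\rangle-\|e\|\le\|y\|$. ∎

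*Proof of Lemma 3.1.* We have $XQs=\langle w,s\rangle u+UAs$, so the residual is $(\|y\|-\langle w,s\rangle)u$. Eq. 4 is then the optimality condition above. In the null model, given $y$, the arrays $X^\top u$, $U^\top X$, $Z$ and $v$ are independent and standard Gaussian. Both $w$ and $Q$ are functions of $X^\top u$, and $Q$ has orthonormal columns. The distributional claims follow. ∎

For $\xi,a\in\mathbb R^g$, define

$$
\psi(\xi,a)=\Big(\frac{\langle\xi,a\rangle}{\|a\|}-\|a\|\Big)_+^2,\qquad\psi(\xi,0)=0 .
$$

For standard Gaussian $\xi$ with first coordinate $\xi_1$, polar coordinates give

$$
(2\pi)^{-g/2}\int_{\mathbb R^g}\mathbb E\,\psi(\xi,a)\,da=\frac{2^{1-g/2}}{\Gamma(g/2)}\cdot\frac{\mathbb E|\xi_1|^{g+2}}{g(g+1)(g+2)}=c_g. \tag{5}
$$

The following lemma is the main estimate.

**Lemma A.2.** *For $b\in\mathbb R^d$ with blocks $b_j$, and $\mu>0$, let $\Psi_\mu=\sup_{\|u\|=1}\sum_j\psi(b_j,\mu X_j^\top u)$. Then*

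$$
\langle b,\theta\rangle\le\mu\|y\|+\|\theta\|\sqrt{\Psi_\mu}\qquad\text{for all }\theta\in\mathcal M. \tag{6}
$$

*Suppose further that $X=X^0+X^1$, where $X^0,X^1,b$ are independent and the last two are standard Gaussian. Suppose that $n\le h$ and $\mathbb E\|X\|\le L_0\sqrt h$. Then for all $\mu\ge1$ and $\varepsilon>0$,*

$$
\mathbb E\big[\Psi_\mu-(c_g+\varepsilon)h\mu^{-g}\big]_+\le C(g,L_0,\varepsilon)\,n\log(2\mu h/n). \tag{7}
$$

*Proof.* Take $u$ from Lemma 2.1 and set $a_j=\mu X_j^\top u$. By Eq. 2,

$$
\langle b,\theta\rangle-\mu\|y\|\le\sum_{j:\theta_j\ne0}\|\theta_j\|\Big(\frac{\langle b_j,a_j\rangle}{\|a_j\|}-\|a_j\|\Big),
$$

and Cauchy–Schwarz gives Eq. 6.

For Eq. 7, let $0<\eta\le1/4$ and define the envelope

$$
\psi_\eta(\xi,a)=\sup_{\|a'-a\|\le\eta}\psi(\xi,a')\le\|\xi\|^2\,\mathbf 1\{\|a\|\le\|\xi\|+1\}.
$$

The function $\psi$ is continuous away from $a=0$. Dominated convergence and Eq. 5 therefore give

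$$
I(\eta):=(2\pi)^{-g/2}\int\mathbb E\,\frac{e^{\eta\psi_\eta(\xi,a)}-1}\eta\,da\ \longrightarrow\ c_g\qquad(\eta\to0),
$$

with dominating function $\|\xi\|^2e^{\|\xi\|^2/4}\mathbf 1\{\|a\|\le\|\xi\|+1\}$. Fix $\eta=\eta(g,\varepsilon)$ such that $I(\eta)\le c_g+\varepsilon$.

Let $F(u)=\sum_j\psi_\eta(b_j,\mu X_j^\top u)$ and $D=(c_g+\varepsilon)h\mu^{-g}$. For a fixed unit vector $u$, given $X^0$, the vectors $\mu X_j^\top u$ are independent with densities at most $(2\pi)^{-g/2}\mu^{-g}$. Hence

$$
\mathbb Ee^{\eta F(u)}\le\big(1+\eta I(\eta)\mu^{-g}\big)^h\le e^{\eta D}.
$$

Let $\delta=n/(\mu h)\le1$, and let $\mathcal N$ be a $\delta$-net of the unit sphere with $|\mathcal N|\le(3/\delta)^n$. By Jensen's inequality,

$$
\mathbb E\big[\max_{\mathcal N}F-D\big]_+\le\eta^{-1}\log(1+|\mathcal N|).
$$

It remains to pass from the net to the sphere. Considering the cases $\|a-a'\|\le\eta$ and $\|a-a'\|>\eta$ shows that $\psi(\xi,a')\le\psi_\eta(\xi,a)+\|\xi\|^2\|a-a'\|/\eta$. By Cauchy–Schwarz,

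$$
\Psi_\mu\le\max_{\mathcal N}F+\frac{\mu\delta}\eta\,\|X\|\Big(\sum_j\|b_j\|^4\Big)^{1/2}.
$$

The last term has expectation at most $L_0\sqrt{g(g+2)}\,n/\eta$, which proves Eq. 7. ∎

In the null model with $n\le h$ we may take $L_0=2\sqrt g$.

Put $\mu_*=(gc_gh/(2n))^{1/(g+2)}$. Direct calculation gives

$$
n\mu_*^2=(1-p)m_*,\qquad c_gh\mu_*^{-g}=pm_*,\qquad\omega(r)=\min_{z>0}\big\{\sqrt{1-p}\,z+\sqrt p\,r\,z^{-g/2}\big\} \tag{8}
$$

for $r>0$, with the minimum at $z_r=(gr^2/2)^{p/2}$. We next show that the single direction $u=y/\|y\|$ attains the bound of Lemma A.2. Define the compact convex set

$$
K_r=\{s\in\mathbb R^h:\ s\ge0,\ \|s\|\le r,\ \langle w,s\rangle\le(1-1/n)\|y\|\}.
$$

**Lemma A.3.** *In the critical regime, for fixed $r>0$ and an independent standard Gaussian $b\in\mathbb R^h$,*

$$
\max_{s\in K_r}\langle b,s\rangle\ge(1-o_P(1))\sqrt{m_*}\,\omega(r).
$$

*Proof.* Let $\mu=z_r\mu_*$, $D=c_gh\mu^{-g}$ and $\sigma_j=(b_j-\mu w_j)_+$. Both $\mu$ and $D$ tend to infinity. The density of $\mu w_j$ at $x>0$ is

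$$
\mu^{-g}\,\frac{2^{1-g/2}}{\Gamma(g/2)}\,x^{g-1}e^{-x^2/(2\mu^2)}. \tag{9}
$$

By monotone convergence and Eq. 5, $\mathbb E\|\sigma\|^2\sim D$. The identity $\int_0^ax^g(a-x)\,dx=\frac g2\int_0^ax^{g-1}(a-x)^2dx$ likewise gives $\mathbb E\,\mu\langle w,\sigma\rangle\sim gD/2$. Both quantities are sums of i.i.d. terms with second moments $O(\mu^{-g})$. Their variances are thus $O(D)$, and each is $1+o_P(1)$ times its mean.

For $s=r\sigma/\|\sigma\|$, Eq. 8 now gives, up to factors $1+o_P(1)$,

$$
\langle w,s\rangle\sim\frac{rg\sqrt D}{2\mu}=\sqrt n,\qquad\langle b,s\rangle=r\|\sigma\|+\mu\langle w,s\rangle\sim r\sqrt D+\mu\sqrt n=\sqrt{m_*}\,\omega(r).
$$

Since $\|y\|\sim\sqrt n$, shrinking $s$ by a factor $1-o_P(1)$ places it in $K_r$. ∎

### A.3 The Threshold

*Proof of Theorem 2.1(i).* Let $T$ be the closure of $\{(\theta,-1)/\sqrt{R(\theta)}:\theta\in\mathcal M\}$, a subset of the unit sphere of $\mathbb R^{d+1}$. On that sphere, define the continuous function

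$$
\Omega(\vartheta,\tau)=\omega(1)\|\vartheta\|^p|\tau|^{1-p}=\inf_{z>0}\big\{\sqrt{1-p}\,z|\tau|+\sqrt p\,z^{-g/2}\|\vartheta\|\big\}.
$$

Fix $\eta>0$. The pair $(\|\vartheta\|,|\tau|)$ ranges over a compact quarter circle. So a finite set of values $z$, depending only on $g$ and $\eta$, attains this infimum to within $\eta$ everywhere.

For each such $z$, take $\mu=z\mu_*$. Since $h/n\to\infty$, we have $n\log(2\mu h/n)=o(m_*)$. Eqs. 7 and 8 and Markov's inequality give

$$
\Psi_\mu\le(1+o_P(1))\,pm_*z^{-g},\qquad\mu\|y\|=(1+o_P(1))\,z\sqrt{(1-p)m_*}.
$$

By Eq. 6, for a standard Gaussian $(b,b_0)\in\mathbb R^{d+1}$ and uniformly over $(\vartheta,\tau)\in T$,

$$
\langle b,\vartheta\rangle+b_0\tau\le\sqrt{m_*}\,\big(\Omega(\vartheta,\tau)+\eta+o_P(1)\big).
$$

Apply Theorem A.1 with $G=[Z,v]$, $S_1=T$, $S_2$ the unit sphere, and $\chi=\sqrt{m_*}\,\Omega$. The last display gives $\phi\ge\|\gamma\|-(\eta+o_P(1))\sqrt{m_*}$. As $\eta$ is arbitrary, $\Phi\ge(1-o_P(1))\sqrt m$. That is, uniformly over $\theta\in\mathcal M$,

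$$
\sqrt{\hat R(\theta)}+\sqrt{m_*/m}\ \omega(\|\theta\|)\ge(1-o_P(1))\sqrt{R(\theta)} .
$$

The ratio $\omega(r)/\sqrt{1+r^2}$ is bounded, so we may replace $m_*/m$ by $1/\kappa$. ∎

*Proof of Theorem 2.1(ii).* We first ignore the constraint $As=0$ and then restore it. Choose $\eta\in(0,1)$ so that $\eta\,\omega(r)/\sqrt\kappa$ is less than $\varepsilon$, and also less than $|f(r)|$ if $f(r)<0$.

Let $s^0$ be the minimum-norm minimizer of $\|Bs-v\|$ over $(1-\eta)K_r$. Apply the convex part of Theorem A.1 with $G=[B,v]$, $S_1=(1-\eta)K_r\times\{-1\}$ and $S_2$ the unit ball. Then $\Phi=\|Bs^0-v\|$, and Lemma A.3 gives

$$
\phi=\min_{s\in(1-\eta)K_r}\Big[\sqrt{1+\|s\|^2}\,\|\gamma\|-\langle b,s\rangle+b_0\Big]_+\le\sqrt m\,\Big[f(r)+\frac{\eta\,\omega(r)}{\sqrt\kappa}+o_P(1)\Big]_+ .
$$

So $\Phi\le\sqrt m\,(f(r)_++\varepsilon)$ with high probability. If $f(r)<0$, letting $t\downarrow0$ in Theorem A.1 gives $P(\Phi>0)\le2P(\phi>0)\to0$.

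The vector $s^0$ is independent of $A$, so $\|As^0\|=O_P(\sqrt n)=o_P(\sqrt m)$. Let $M$ be $A$ stacked on $B$, a matrix with $n-1+m\sim m$ rows. Choose $\tilde s\in(1-\eta)K_r$ with all coordinates positive and $\|M(\tilde s-s^0)\|\le1$. Such points exist because they are dense in that set. The vector $(0,Bs^0)-M\tilde s$ then has norm $o_P(\sqrt m)$.

Since $p<1$, there is an $r'\in(0,r]$ with $\omega(r')/\sqrt\kappa\ge3r'$. By Lemmas A.1 and A.3, with high probability $MK_{r'}$ contains the centered ball of radius $r'\sqrt m$. Hence, with high probability, some $s^1\in\eta K_{r'}\subseteq\eta K_r$ satisfies $Ms^1=(0,Bs^0)-M\tilde s$.

The point $s=\tilde s+s^1$ lies in $K_r$, has positive coordinates, and satisfies $As=0$ and $Bs=Bs^0$. Lemma 3.1 provides a finite $\lambda$ with $\theta(\lambda)=Qs$, and $\|Qs\|=\|s\|\le r$. ∎

*Proof of Corollaries 2.1 and 3.1.* The weighted AM–GM inequality gives $\omega(r)^2\le1+r^2$, with equality only at $r^2=2/g$. If $\kappa<1$, then $f(\sqrt{2/g})<0$, and part (ii) gives an exact fit.

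If $\kappa\ge1$, then $f$ is nonnegative and strictly convex, with $f'(0+)=-\infty$ and $f(r)/r\to1$ as $r\to\infty$. Its unique minimizer $r_\kappa$ solves $r^2/\sqrt{1+r^2}=p\,\omega(r)/\sqrt\kappa$. With $t=r_\kappa^2$, this is Eq. 3, and substitution gives $f(r_\kappa)=(1-gt/2)/\sqrt{1+t}$. The right side of Eq. 3 is strictly decreasing in $t$ and equals $1$ at $t=2/g$.

By (ii), $\sqrt{\hat R(\hat\theta)}\le f(r_\kappa)+o_P(1)$. Part (i) then shows first that $\|\hat\theta\|=O_P(1)$, and next that $f(\|\hat\theta\|)\le\sqrt{\hat R(\hat\theta)}+o_P(1)$. Thus $\|\hat\theta\|\to r_\kappa$, and both limits follow.

The points $s$ constructed in (ii) are feasible for Algorithm 3.1, which proves Corollary 3.1. ∎

### A.4 Proof of Remaining Results in Section 2.4

*Proof of Theorem 2.2.* Set

$$
\mu=\big(h/\sqrt{nm}\big)^{1/(g+1)},\qquad k=\mu\sqrt{nm}=h\mu^{-g}.
$$

The last term in the theorem is of order $k/m$. Let $b=Z^\top v/\|v\|$, which is standard Gaussian and independent of $(X,y,v)$. Then $m\Delta=\mathbb E\sup_{\mathcal M}H$, where

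$$
H(\theta)=\|v\|^2-\|v-Z\theta\|^2=2\|v\|\langle b,\theta\rangle-\|Z\theta\|^2 .
$$

**The first three upper bounds.** Write $\Pi_Z$ and $\Pi_X$ for the projections onto the column spaces of $Z$ and $X$. Since $H\le\|\Pi_Zv\|^2$, we have $m\Delta\le\min(m,d)$. If $n<4d$, this is at most $\sqrt{md}\le2d\sqrt{m/n}$.

If $n\ge4d$, Lemma 2.1 gives $\|X\theta\|\le\|\Pi_Xy\|$, so $H\le2\|(X^\top X)^{-1/2}Z^\top v\|\,\|\Pi_Xy\|$. Cauchy–Schwarz and the identity $\mathbb E\operatorname{tr}(X^\top X)^{-1}=d/(n-d-1)$ again yield $m\Delta\lesssim h\sqrt{m/n}$.

**The last upper bound.** If $\mu<1$ then $k>h$, and if $\mu\ge1$ and $m<n$ then $k>m$. We may therefore assume $\mu\ge1$ and $m\ge n$, so that $h\ge n$ and $k\ge n$. Because $\mu h/n=\mu^{g+2}\sqrt{m/n}\le(k/n)^{g+2}$, Eq. 7 gives $\mathbb E\Psi_\mu\lesssim k$.

Let $\rho=\mu\|y\|/\sqrt k$, and let $T$ be the closure of $\{\theta/\|\theta\|:\theta\in\mathcal M,\ \|\theta\|\ge\rho\}$. By Eq. 6, $\langle b,\vartheta\rangle\le\sqrt k+\sqrt{\Psi_\mu}$ for $\vartheta\in T$. Let $\mathcal E$ be the event that $\|Z\vartheta\|\ge\sqrt m/2$ for all $\vartheta\in T$. Theorem A.1, Markov's inequality and $\mathbb E(\|\gamma\|-\sqrt m)^2\le2$ give

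$$
P(\mathcal E^c)\le2P\big(\|\gamma\|-\sqrt k-\sqrt{\Psi_\mu}\le\sqrt m/2\big)\lesssim k/m .
$$

We have $H\le\|v\|^2$, and $v$ is independent of $\mathcal E$. So $\mathcal E^c$ contributes $O(k)$ to $m\Delta$.

On $\mathcal E$, every $\theta\in\mathcal M$ satisfies $\|Z\theta\|^2\ge\frac m4(\|\theta\|-\rho)_+^2$. Inserting this and Eq. 6 into $H$, and maximizing over $\|\theta\|$, gives

$$
\sup_{\mathcal M}H\le2\|v\|\big(\mu\|y\|+\rho\sqrt{\Psi_\mu}\big)+4\|v\|^2\Psi_\mu/m .
$$

The variables $v$, $y$ and $\Psi_\mu$ are independent, so the right side has expectation $O(\mu\sqrt{nm}+k)=O(k)$.

**A first lower bound.** Let $J=\{j:\langle Z_j^\top v,X_j^\top y\rangle>0\}$. Set $\lambda_j=\ell$ on $J$ and $\lambda_j=\infty$ elsewhere. Then $\theta=\theta(\lambda)$ satisfies $\|\theta\|\le\|X^\top y\|/\ell$, and $\ell\theta_j=X_j^\top y-X_j^\top X\theta$ for $j\in J$. Therefore

$$
H(\theta)\ge\frac2\ell\sum_j\langle Z_j^\top v,X_j^\top y\rangle_+-\frac{2\|Z^\top v\|\,\|X\|^2\|X^\top y\|+\|Z\|^2\|X^\top y\|^2}{\ell^2}.
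$$

Each summand has expectation at least $c\sqrt{nm}$. Also $\mathbb E\|X^\top y\|^2=nd$, $\mathbb E\|Z^\top v\|^2=md$, $\mathbb E\|X\|^4\lesssim(n+h)^2$ and $\mathbb E\|Z\|^2\lesssim m+h$. It follows that

$$
m\Delta\ge\frac{c\,h\sqrt{nm}}\ell-\frac{C\big(h\sqrt{nm}\,(n+h)+nh(m+h)\big)}{\ell^2}.
$$

Optimizing over $\ell$ gives $\Delta\gtrsim\min\{1,\ h/m,\ h/\sqrt{nm},\ \sqrt{n/m}\}$.

Let $C_1=C_1(g)$ be a large constant. If $m<C_1n$ then $\sqrt{n/m}\gtrsim1$, and if $h<C_1\sqrt{nm}$ then $\sqrt{n/m}\gtrsim h/m$. In either case the lower bound is proved.

**The remaining lower bound.** Suppose $m\ge C_1n$ and $h\ge C_1\sqrt{nm}$. Then $\sqrt{C_1}\,n\le k\le h$. The integer $N=\lfloor\min(m,k)/2\rfloor$ satisfies $\sqrt{C_1}\,n/4\le N\le h/2$. Let $J$ now index the $N$ smallest $w_j$, and let $\beta=B^\top v/\|v\|$. For large $C_1$, each of the following events has probability at least $3/4$.

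1. $\|y\|\ge\sqrt n/10$. This follows from the Chernoff bound for $\chi^2_n$.
2. $\max_{j\in J}w_j\le C(N/h)^{1/g}$. Indeed, the $3N/(2h)$-quantile of $\chi_g$ is at most $C(N/h)^{1/g}$, and Chebyshev's inequality applies to the number of $w_j$ below it.
3. Some $s\ge0$ supported on $J$ has $\|s\|\le1$, $As=0$ and $\langle\beta,s\rangle=\sqrt N/2$. To see this, apply Lemma A.1 to the $n\times N$ matrix formed from $A_J$ and $\beta_J^\top$, with $K$ the nonnegative part of the unit ball. The maximum over $K$ concentrates at $\sqrt{N/2}$, while $\mathbb E\|\gamma\|^2=n$ is a small fraction of $N$.

All three hold with probability at least $1/4$. The events depend only on $(X,y,\beta)$, as does $s$ if we take it to have minimum norm. On their intersection, put $\tau=c_0\sqrt{N/m}$. Since $N\le k$,

$$
\langle w,\tau s\rangle\le Cc_0N^{1+1/g}h^{-1/g}m^{-1/2}\le Cc_0\sqrt n<\|y\|
$$

for a small constant $c_0\le1/8$. So $\tau Qs\in\mathcal M$ by Lemma 3.1.

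Given $(X,y,\beta)$, the vector $v$ is standard Gaussian and $\mathbb E\|Bs\|^2=\langle\beta,s\rangle^2+(m-1)\|s\|^2\le2m$. The conditional mean of $H(\tau Qs)$ is thus at least

$$
\tau\sqrt N\,\mathbb E\|v\|-2m\tau^2\ge(c_0/2-2c_0^2)N .
$$

Off the intersection, $\sup_{\mathcal M}H\ge H(0)=0$. Hence $m\Delta\gtrsim\min(m,k)$. ∎

*Proof of Theorem 2.3.* Constants here depend on $g$ and $L$. The rows of $X$ are independent and sub-Gaussian, so the standard net argument gives $\mathbb E\|X\|\lesssim\sqrt n+\sqrt d\lesssim\sqrt h$. Take $\mu=(h/n)^{1/(g+2)}\ge1$. Then $n\mu^2=h\mu^{-g}\asymp m_*$ and $n\log(2\mu h/n)\lesssim n\mu^2$, so Eq. 7 gives $\mathbb E\Psi_\mu\lesssim m_*$.

Condition on the training set, and apply Theorem A.2 to the rows of $[Z,v]$ with $T=\{(\theta,-1)/\sqrt{1+\|\theta\|^2}:\theta\in\mathcal M\}$. By Eq. 6, $W\le2+\mu\|y\|+\mathbb E_b\sqrt{\Psi_\mu}$, and hence $\mathbb EW^2\lesssim m_*$. Since $m\ge m_*$, averaging over the training set gives

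$$
\mathbb E\sup_{\theta\in\mathcal M}\frac{|\hat R(\theta)-R(\theta)|}{1+\|\theta\|^2}\lesssim\sqrt{m_*/m}.
$$

Finally, the Gaussian component of $x$ gives $\|\theta\|^2\le\mathbb E\langle x,\theta\rangle^2\le2R(\theta)+2\,\mathbb E\mathsf y^2$. Thus $1+\|\theta\|^2\lesssim1+R(\theta)$. ∎

## B Proofs for Section 4

### B.1 Feature Selection

*Proof of Theorem 4.1.* Here $\mu=z\mu_*$, and $\beta$ is standard Gaussian and independent of $(y,w,A,v)$. Computing means and variances with Eq. 9, as in Lemma A.3, gives the following up to factors $1+o_P(1)$:

$$
|J|\sim\frac{d}{\pi\mu}=\frac{m_*}z,\qquad\|w_J\|^2\sim\frac{c_1d}{\mu^3}=\frac{2n}{z^3},\qquad\langle\beta_J,w_J\rangle\sim\frac{3c_1d}{2\mu^2}.
$$

The same computation gives $\|\beta_J\|^2=O_P(m)$.

With high probability $|J|>n$, and then $\theta^J=Qs$, where $s$ is the shortest vector supported on $J$ with $As=0$ and $\langle w,s\rangle=\|y\|$. Thus $s=\|y\|\,\Pi w_J/\|\Pi w_J\|^2$, where $\Pi$ projects onto $\ker A_J$. Given $(w,\beta)$, this kernel is a uniformly random subspace of codimension $n-1=o(|J|)$. So $\|\Pi w_J-w_J\|=o_P(\|w_J\|)$, and $s$ is within $o_P(1)$ of $\|y\|w_J/\|w_J\|^2$. Consequently

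$$
\|s\|^2\to\frac{z^3}2,\qquad\frac{\langle\beta,s\rangle}{\sqrt m}=\frac{3\mu\sqrt n}{2\sqrt m}+o_P(1)\to\frac z2\sqrt{3/\kappa}.
$$

Split $v-Bs$ into its components along $v$ and orthogonal to $v$. This gives $m\hat R(\theta^J)=(\|v\|-\langle\beta,s\rangle)^2+\|s\|^2V$, where $V\sim\chi^2_{m-1}$ given $(X,y,\beta,v)$. Both limits follow. ∎

### B.2 Related Observations

*Proof of Observation 4.1.* Take $\lambda$ from Theorem 2.1(ii) with $r^2=2/g$. The point $\theta(\lambda)$ minimizes both the penalized training objective and $\hat R$, so both gradients vanish. Part (i) gives $f(\|\theta(\lambda)\|)\le o_P(1)$, and hence $\|\theta(\lambda)\|\ge r_--o_P(1)$. ∎

*Proof of Observation 4.2.* Cover (1965) shows that $N$ hyperplanes through the origin in general position divide $\mathbb R^d$ into $2\sum_{i<d}\binom{N-1}i$ regions. Apply this to the $d$ coordinate hyperplanes and the $m$ hyperplanes normal to the rows of $Z$. Changing signs of rows and columns of $Z$ shows that all $2^{m+d}$ sign patterns are equally likely to occur. A fixed open orthant therefore contains a perfect classifier with probability

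$$
P\big(\mathrm{Bin}(m+d-1,\tfrac12)\le d-1\big).
$$

This tends to $1$ if $\alpha<1$, and is exponentially small in $d$ if $\alpha>1$.

Suppose $\alpha<1$. With high probability there is a perfect classifier $\vartheta$ in the open orthant containing $X^\top y$. With $\lambda_j=\ell X_j^\top y/\vartheta_j$, we have $\ell\,\theta(\lambda)\to\vartheta$ as $\ell\to\infty$. So $\theta(\lambda)$ is a perfect classifier for large $\ell$.

Suppose $\alpha>1$. By Lemma 2.1 and a small perturbation of $u$, each point of $\mathcal M$ lies in the closure of an open orthant that meets the row space of $X$. Cover's count in $\mathbb R^n$ shows that there are at most $2(ed/n)^n=e^{o(d)}$ such orthants. Perfect classification is an open condition, so a union bound over these open orthants, conditional on $X$, completes the proof. ∎
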